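\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\fmin}{f_{\min}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rd}{rd}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A local search barrier for Low Order-Value Optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low Order-Value Optimization (LOVO) seeks to minimize the least of $r$ smooth functions over a feasible set. The derivative-free algorithm of Schwertner and Sobral reaches an $\epsilon$-weakly critical point in $\mathcal{O}(\epsilon^{-2})$ iterations. We study whether the exponent can be lowered for simple components on a box, with values, Hessians and diameter bounded by one. For explicitly given quadratics, with $r$ part of the input, we prove that time $\epsilon^{-2\alpha}$ is achievable if and only if every local search problem whose potential takes $T$ values can be solved in time $T^{\alpha}$, both up to polynomials in the input size. Hence no algorithm improves the exponent $2$, unless general local search admits a polynomial speed-up. Under the same condition, a fixed number $r\ge2$ of quadratics requires an exponent of at least $2-2^{2-r}$. For two smooth black-box components in dimension $\mathcal{O}(\log^2\epsilon^{-1})$, we prove unconditionally that $\epsilon^{-2}$ evaluations are necessary, up to logarithmic factors. In all our hard instances, each component alone can be locally minimized, exactly and from any starting point, with a number of evaluations linear in the dimension.
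\end{abstract}

\section{Introduction}\label{sec:intro}

This work concerns the problem
\begin{equation}\label{eq:lovo}
\min_{x\in\Omega}\fmin(x),\qquad \fmin(x)=\min\{f_1(x),\dots,f_r(x)\},
\end{equation}
in which $\Omega\subset\mathbb{R}^n$ is a box and the components $f_i$ are smooth. It is a Low Order-Value Optimization (LOVO) problem~\cite{AMMY}. A feasible point is weakly critical if it is stationary for some component that attains the minimum there, and strongly critical if it is stationary for all such components.

Schwertner and Sobral~\cite{SS} proposed a derivative-free trust-region algorithm for convex-constrained LOVO that models one component at a time. It reaches an $\epsilon$-weakly critical point in $\mathcal{O}(\epsilon^{-2})$ iterations. Álvarez, Birgin and Martínez~\cite{ABM} obtained the same order using derivatives. The first algorithm suggests two ways of doing better. If the components are quadratics, then determined quadratic interpolation recovers them exactly, and any method at all can be applied afterwards. If each component is easy to minimize locally, then whole runs of iterations between index swaps can be replaced by exact solves. Our purpose is to find out whether either advantage lowers the exponent of $\epsilon$.

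For a single black-box function, the exponent $2$ is known to be optimal in high dimension~\cite{CDHS}. Recently, this was shown on $\mathbb{R}^n$ for every fixed $n\ge7$ in~\cite{ZLS}, and for $n\ge6$, up to logarithms, in~\cite{OPW}. The latter work also shows that, on the unit cube, the optimal exponent tends to $2$ with the dimension. These bounds apply to~\eqref{eq:lovo} with $r=1$. However, they rely on a component that is itself hard, and they say nothing about quadratics, which are determined by $\mathcal{O}(n^2)$ values.

For explicitly given functions, Fearnley, Goldberg, Hollender and Savani~\cite{FGHS} proved that finding a stationary point of one quadratic over a box is complete for the class CLS; see also~\cite{DFI}. Completeness for the class PLS of local search problems~\cite{JPY}, which contains CLS, is known for unconstrained stationary points~\cite{HZ} and for constrained second-order stationary points~\cite{KPP}. These results are evidence against running times polynomial in $\log\epsilon^{-1}$. They leave room for algorithms that take, say, $\epsilon^{-1}$ or $\epsilon^{-1/10}$ steps of polynomial cost. We are not aware of an earlier reduction that identifies the exponent of $\epsilon$ for a stationarity problem with explicit quadratic data.

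Our contributions are the following. They refer to instances whose values, Hessians and diameter are bounded by one, and running times are given up to polynomials in the input size.
\begin{itemize}
\item For rational quadratic components, with $r$ part of the input, $\epsilon$-weakly critical points can be found in time $\epsilon^{-2\alpha}$ if and only if general local search with $T$ potential values can be solved in time $T^{\alpha}$. The same holds for $\epsilon$-strongly critical points (Corollary~\ref{cor:equiv}).
\item Suppose that $\alpha<1$ is impossible for local search (Assumption~\ref{ass:ls}). Then the exponent $2$ is optimal already for $r=\mathcal{O}(\log\log\epsilon^{-1})$ quadratics. For $r=2,3,4,\dots$ quadratics, the exponent is at least $1,\frac32,\frac74,\dots$ (Corollary~\ref{cor:lower}).
\item With no assumption, two black-box components in dimension $\mathcal{O}(\log^2\epsilon^{-1})$ can force every randomized algorithm to make $\epsilon^{-2}$ evaluations, up to logarithmic factors (Theorem~\ref{thm:black}).
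\item In both families of hard instances, a strict local minimizer of any one component, no worse than a given point, is found with $\mathcal{O}(n)$ evaluations. The difficulty therefore comes from taking the minimum.
\end{itemize}

Several of our tools are borrowed. Gates with geometrically decreasing weights, and two copies of a state that take turns, come from the reductions of Krentel~\cite{Kre} and of Schäffer and Yannakakis~\cite{SY}; such weights are also used in~\cite{FGHS}. Giving length $2^j$ to a feature of height $4^j$ is in the spirit of Whitney's example~\cite{Whi} and is also done in~\cite{OPW}. Keeping checkpoints at geometric distances recalls Bennett's pebbling~\cite{Ben}. The new ingredients are a potential that makes the checkpoints work from an arbitrary state, and the use of the LOVO index to accept a move at the cost of only a polynomial loss of accuracy.

Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:multi} puts local search in a multiscale form. Quadratic components are treated in Section~\ref{sec:quad} and black-box components in Section~\ref{sec:black}. Section~\ref{sec:concl} lists what remains open.

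\paragraph{Notation} We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $P_\Omega$ for the projection onto $\Omega$. The rounding $\rd(t)$ equals $1$ if $t>-1/2$ and $-1$ otherwise, and acts on vectors entrywise. When bits are used as coordinates, true is $1$ and false is $-1$.

\section{LOVO and local search problems}\label{sec:prelim}

We use the stationarity measure of~\cite{SS}, namely $\pi_i(x)=\norm{P_\Omega(x-\nabla f_i(x))-x}$.

\begin{defn}
An instance of~\eqref{eq:lovo} is \emph{normalized} if $\Omega$ has diameter at most $1$, and $\abs{f_i}\le1$ and $\norm{\nabla^2f_i}\le1$ on $\Omega$ for all $i$. Given $\epsilon\in(0,1]$, a point $x\in\Omega$ is
\begin{enumerate}
\item \emph{$\epsilon$-weakly critical} if $\pi_i(x)\le\epsilon$ for some $i$ with $f_i(x)\le\fmin(x)+\epsilon^2$;
\item \emph{$\epsilon$-strongly critical} if $\pi_i(x)\le\epsilon$ for all $i$ with $f_i(x)=\fmin(x)$.
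\end{enumerate}
A \emph{quadratic instance} consists of a normalized instance with quadratic components and a tolerance $\epsilon$, all given by rational numbers. Its \emph{size} is the length of its binary encoding.
\end{defn}

The stopping test in~\cite{SS} is (i) without the slack $\epsilon^2$. It lies between (i) and (ii), so our results apply to it as well.

\subsection{General local search}

\begin{defn}
A \emph{local search instance} consists of two circuits of binary NAND gates, computing $\sigma:\{0,1\}^q\to\{0,1\}^q$ and $V:\{0,1\}^q\to\{0,\dots,T-1\}$, where $T=2^m\ge2$. A \emph{solution} is a string $s$ with $V(\sigma(s))\ge V(s)$. We call $T$ the \emph{range}. The \emph{size} $S$ is the total number of inputs, outputs and gates.
\end{defn}

This is the generic PLS-complete problem. Iterating $\sigma$ solves it in time $T\,S^{\mathcal{O}(1)}$. The following hypothesis says that there is no general polynomial speed-up. It is unproved, and we use it only in Corollary~\ref{cor:lower}.

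\begin{assumption}\label{ass:ls}
For no $\alpha<1$ is there an algorithm that solves all local search instances in time $T^{\alpha}S^{\mathcal{O}(1)}$.
\end{assumption}

The black-box version of the assumption holds by a standard argument, which we record for later use. A \emph{query} at $s$ returns $\sigma(s)$ and $V(s)$.

\begin{lemma}\label{lem:path}
Let $T=2^m\ge4$ and $q=3m$. There is a distribution of pairs $(\sigma,V)$ such that an algorithm that makes at most $T-3$ queries, and then names two strings, names a solution with probability less than $1/2$.
\end{lemma}
\begin{proof}
Fix $p_0$ and choose $p_1,\dots,p_{T-2}$ uniformly at random, with all these strings distinct. Let $V(p_t)=T-2-t$, let $\sigma(p_t)=p_{t+1}$ for $t<T-2$, and let $\sigma$ fix $p_{T-2}$. On all other strings, let $V=T-1$ and $\sigma=p_0$. The only solution is $p_{T-2}$.

Call a string known if it is $p_0$, or has been queried or returned. A hit occurs when the algorithm queries or names a string of the path that is not yet known. Without hits, the known strings of the path after $t$ queries are among $p_0,\dots,p_t$, so success requires a hit. Until the first hit, the rest of the path is uniformly distributed among at least $T^3-2T$ unknown strings. There are fewer than $T$ attempts, so a hit has probability at most $T^2/(T^3-2T)<1/2$.
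\end{proof}

Further evidence comes from continuous verifiable delay functions, constructed under cryptographic assumptions in~\cite{EFKP}. They are designed to give explicit paths on which a position can be certified quickly, but which cannot be shortcut.

\subsection{Scaling}

Our components will be built on the cube $[-1,1]^n$. Each coordinate $\xi_v$ will have a \emph{level} $\ell(v)\in\{0,\dots,b-1\}$, and values at level $\ell$ will be measured in units of $4^\ell$.

\begin{defn}
Let $\tau\in(0,1]$. The coordinate $\xi_v$ is \emph{settled at} $t\in\{-1,1\}$ if $\abs{\xi_v-t}\le\tau2^{-\ell(v)}$. A point $\xi$ of the cube is \emph{$\tau$-stationary} for $F$ if every coordinate with $\abs{\partial_vF(\xi)}>\tau2^{\ell(v)}$ is settled at $-\sign\partial_vF(\xi)$.
\end{defn}

\begin{lemma}\label{lem:scale}
Let $K\ge8$, and suppose that $F_1,\dots,F_r$ satisfy, on the cube,
\[
\abs{F_i}\le K4^b,\qquad \abs{\partial_u\partial_vF_i}\le K4^{\min\{\ell(u),\ell(v)\}}.
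\]
With $\lambda=2^{-b}/n$, define
\[
x_v=\lambda2^{\ell(v)}\xi_v,\qquad f_i(x)=\frac{\lambda^2}{nK}F_i(\xi),\qquad \epsilon=\frac{\tau\lambda}{nK},
\]
and let $\Omega$ be the image of the cube. This instance is normalized. If $x$ is $\epsilon$-weakly critical, then there is an index $i$ such that
\begin{equation}\label{eq:crit}
\xi\text{ is $\tau$-stationary for }F_i\quad\text{and}\quad F_i(\xi)\le\min_{i'}F_{i'}(\xi)+\tfrac18 .
\end{equation}
\end{lemma}
\begin{proof}
The sides of $\Omega$ and the entries of $\nabla^2f_i$ are at most $1/n$ in modulus, and $\abs{f_i}\le n^{-3}$. So the instance is normalized.

The modulus of the $v$th entry of $P_\Omega(x-\nabla f_i(x))-x$ is the smaller of two numbers: $\lambda\abs{\partial_vF_i}/(nK2^{\ell(v)})$, and the distance from $x_v$ to its bound in the direction of descent. If the first is at most $\epsilon$, then $\abs{\partial_vF_i}\le\tau2^{\ell(v)}$. If the second is at most $\epsilon$, then $\xi_v$ is settled at that bound. Finally, a slack of $\epsilon^2$ for the $f_i$ is a slack of $\tau^2/(nK)\le1/8$ for the $F_i$.
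\end{proof}

\section{A multiscale form of local search}\label{sec:multi}

Lemma~\ref{lem:scale} gives $\epsilon^{-2}\approx4^b$, which is the order of the range of the $F_i$. To use it, we must arrange that coordinates of level $j$ carry weights of order $4^j$, and change only in exchange for a gain of that order. In this section we impose this structure on an arbitrary local search instance.

Let $0\le a<b$ be integers with $V<4^{b-a}$. We keep one string $s_j$ for each level $j=a,\dots,b-1$. The string $s_a$ does the search and the others serve as checkpoints. With the convention $V(s_b)=0$, let
\[
\theta_j=4^{j+1},\qquad d_j=4^a\big(V(s_j)-V(s_{j+1})\big),
\]
and let $\hat d_j$ be the projection of $d_j$ onto $[-2\theta_j,2\theta_j]$. Define
\begin{equation}\label{eq:phi}
\Phi=\sum_{j=a}^{b-1}\varphi_j,\qquad \varphi_j=(j+1)(2\theta_j+\hat d_j)\in[0,16b\,4^j].
\end{equation}
\emph{Move $j$} replaces $s_j$ by $s_{j+1}$ if $d_j\ge\theta_j$, and by $s_{j-1}$ otherwise, where $s_{a-1}$ stands for $\sigma(s_a)$. Since $0\le d_{b-1}<\theta_{b-1}$, the moves are well defined. Apart from this convention, terms that refer to a nonexistent level are omitted.

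\begin{lemma}\label{lem:check}
If $s_a$ is not a solution, then for some $j$ move $j$ lowers $\Phi$ by at least $4^j$.
\end{lemma}
\begin{proof}
Move $j$ affects only $\varphi_{j-1}$ and $\varphi_j$. If $\abs{d_j}<\theta_j$ for all $j$, then move $a$ replaces $s_a$ by $\sigma(s_a)$. It lowers $d_a$ by at least $4^a$, and therefore lowers $\hat d_a$ and $\Phi$ by at least $4^a$.

Otherwise, let $j\le b-2$ be the largest level with $\abs{d_j}\ge\theta_j$, and put $\delta=\abs{\hat d_j}\in[\theta_j,2\theta_j]$. There are two cases.

Case 1: $d_j>0$. Move $j$ makes $d_j$ zero, which lowers $\varphi_j$ by $(j+1)\delta$. It raises $\varphi_{j-1}$ by at most $4j\theta_{j-1}=j\theta_j\le j\delta$. The gain is at least $\delta\ge4^j$.

Case 2: $d_j<0$. Since $\abs{d_{j+1}}<\theta_{j+1}$, move $j+1$ replaces $s_{j+1}$ by $s_j$. This raises $\varphi_j$ by $(j+1)\delta$ and lowers $d_{j+1}$ by $\abs{d_j}\ge\delta$. As $d_{j+1}-\delta>-2\theta_{j+1}$, it lowers $\varphi_{j+1}$ by at least $(j+2)\delta$. The gain is at least $\delta\ge4^{j+1}$.
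\end{proof}

Our simulation of a circuit will lose a constant factor of accuracy per layer, so we need circuits of small depth. Call a map \emph{shallow} if each of its output bits is given by a NAND formula (a tree whose leaves are input bits) of depth $\mathcal{O}(\log S)$, constructible in time $S^{\mathcal{O}(1)}$. We use the following standard facts~\cite{Vol}. Conjunctions and disjunctions of $S^{\mathcal{O}(1)}$ bits are shallow. So are comparisons, and sums of $S^{\mathcal{O}(1)}$ terms, of integers with $S^{\mathcal{O}(1)}$ bits. A composition of a bounded number of shallow maps is shallow.

\begin{lemma}\label{lem:shallow}
From a local search instance of size $S$ and range $T$, one can construct in polynomial time an instance $(\sigma',V')$ of range at most $4ST$, with $\sigma'$ and $V'$ shallow, each of whose solutions begins with a solution of the original instance.
\end{lemma}
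\begin{proof}
A new string is a triple $(s,t,t')$. The table $t$ has one bit for each gate of the circuit for $V(s)$. The table $t'$ has one bit for each gate, in topological order, of the circuit that computes $\sigma(s)$ and feeds it to a copy of the circuit for $V$. A gate is \emph{wrong} if its bit is not the NAND of the bits recorded for its inputs. Let $e\le S$ count the gates of $t'$ from the first wrong one to the end, with $e=0$ if none is wrong. Let $S'$ be the power of two in $(S,2S]$.

If $t$ has a wrong gate, put $V'=S'T$, and let $\sigma'$ return a fixed triple whose first table is correct. Otherwise, put $V'=S'V(s)+e$, reading $V(s)$ from $t$. In this situation, if $e>0$, then $\sigma'$ flips the first wrong bit of $t'$. If $e=0$, then $\sigma'$ replaces $s$ and $t$ by $\sigma(s)$ and its table, both copied from $t'$.

All tests concern recorded bits, so $\sigma'$ and $V'$ need only a bounded number of layers of conjunctions, disjunctions and negations. The range is $2S'T\le4ST$. The first two kinds of step always lower $V'$. The third lowers it whenever $V(\sigma(s))<V(s)$, because the new value of $e$ is less than $S'$.
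\end{proof}

Next, we make the potential quadratic.

\begin{lemma}\label{lem:psi}
Let $\sigma$ and $V$ be shallow, with $V<4^{b-a}$ and $b=\mathcal{O}(S)$. Let $J_1,\dots,J_{r-1}$ be disjoint sets with union $\{a,\dots,b-1\}$. One can construct, in time polynomial in $S$ and $r$, a set $Q$ of $S^{\mathcal{O}(1)}$ coordinates with levels in this union, a multilinear quadratic $\Psi$ on $\mathbb{R}^Q$ with $\Psi(0)=0$, an integer $W=S^{\mathcal{O}(1)}$, and shallow maps $N_i:\{-1,1\}^Q\to\{-1,1\}^Q$, $i<r$, such that:
\begin{enumerate}
\item the levels within a monomial of $\Psi$ differ by at most one, and the moduli of the coefficients of the monomials containing coordinate $v$ add up to at most $W4^{\ell(v)}$;
\item the formula for the $v$th output of $N_i$ reads only levels $\ge\ell(v)-1$;
\item if $N_i(c)\ne c$, then there is $j\in J_i$ such that $N_i(c)$ and $c$ differ only at levels $j-1$ and $j$, and $\Psi(N_i(c))\le\Psi(c)-4^j$;
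\item if $N_i(c)=c$ for all $i$, then a designated block of $c$ is a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
The binary digits of $\varphi_j$ are shallow functions of $(s_j,s_{j+1})$. The coordinates of level $j$ are the bits of $s_j$, together with one bit for each gate of the formulas for these digits. For a gate with recorded inputs $t_1,t_2\in\{0,1\}$ and recorded output $1-t_3$, Rosenberg's penalty~\cite{Ros}
\[
t_1t_2-2t_3(t_1+t_2)+3t_3
\]
is zero if the gate is correct, and at least $1$ otherwise. Let $\Psi_j$ be the number whose digits are recorded at the outputs of these formulas, plus $21b\,4^j$ times the sum of the penalties of level $j$. Thus $\Psi_j=\varphi_j$ if all gates of level $j$ are correct, and $\Psi_j\ge21b\,4^j$ otherwise.

Let $\Psi$ be $\sum_j\Psi_j$, written as a multilinear polynomial in $\pm1$ variables, with the constant term removed. The polynomial $\Psi_j$ involves only levels $j$ and $j+1$, and its coefficients have total modulus $S^{\mathcal{O}(1)}4^j$. This gives (i).

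Extend move $j$ so that it also overwrites the gate bits of levels $j-1$ and $j$ with their correct new values. It affects only $\Psi_{j-1}$ and $\Psi_j$. Call level $j$ \emph{ready} if this move lowers $\Psi$ by at least $4^j$. The new bits and the test for readiness are shallow functions of levels $j-1$, $j$ and $j+1$. Let $N_i$ perform the move of the highest ready level in $J_i$, and do nothing if there is none. Then (iii) holds. A coordinate of level $\ell$ is changed only by moves $\ell$ and $\ell+1$, and whether one of these is selected depends only on the readiness of levels $\ge\ell$. This gives (ii).

Finally, suppose that all the $N_i$ fix $c$, so that no level is ready. After move $j$ we have $\Psi_{j-1}+\Psi_j\le20b\,4^j$, by~\eqref{eq:phi}. A wrong gate at level $j$ would therefore make that level ready. Hence all gates are correct, and each extended move changes $\Psi$ exactly as the original move changes $\Phi$. By Lemma~\ref{lem:check}, the block $s_a$ is a solution.
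\end{proof}

\section{Worst-case complexity with quadratic components}\label{sec:quad}

Fix $r\ge2$ and a local search instance of size $S$ and range $T$, and put
\[
\gamma_r=2-2^{2-r}.
\]
Lemma~\ref{lem:shallow} gives a shallow instance of range $2^{m'}\le4ST$. Define
\[
b=\lceil(m'+2)/\gamma_r\rceil,\qquad b_i=\lceil2^{-i}b\rceil\quad(0\le i<r),\qquad a=b_{r-1}.
\]
Then $2(b-a)\ge\gamma_rb-2\ge m'$, and
\begin{equation}\label{eq:b}
2^b\le32\,S\,T^{1/\gamma_r}.
\end{equation}
Since $b_{i-1}\le2b_i$, we also have
\begin{equation}\label{eq:group}
2^{\ell}\le4^{b_i}\qquad\text{for all }\ell\le b_{i-1}.
\end{equation}
We apply Lemma~\ref{lem:psi} with $J_i=\{b_i,\dots,b_{i-1}-1\}$, which may be empty. Let $A_i$ be the set of $v\in Q$ such that $\ell(v)$ or $\ell(v)+1$ belongs to $J_i$. The map $N_i$ changes only coordinates in $A_i$.

\subsection{The components}

The vector $\xi\in[-1,1]^n$ has two kinds of entry. There is a variable $z_v$ of level $\ell(v)$ for each $v\in Q$. In addition, for each $i<r$ and $v\in A_i$, there is a variable $u_\nu$ for each node $\nu$, leaves included, of the formula for the $v$th output of $N_i$. These nodes have level $\ell(v)$, and the variable of the root is also denoted by $y^i_v$. Each $v$ lies in at most two sets $A_i$, so $n=S^{\mathcal{O}(1)}$.

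Let $h=\mathcal{O}(\log S)$ bound the depth of the formulas, and set
\[
\kappa=\frac1{48n},\qquad\omega=\frac{\kappa}{32n},\qquad M=8nW,\qquad\tau=\min\Big\{\frac{\omega}{4^{h+2}},\frac1{24nM}\Big\}.
\]
For a leaf $\nu$ that reads coordinate $v$, let $e_\nu=2z_v+1$. For a gate $\nu$ with children $\nu'$ and $\nu''$, let $e_\nu=1-u_{\nu'}-u_{\nu''}$. On Boolean inputs, $\sign e_\nu$ is the correct value of the node. A node of level $\ell$ at distance $t$ from its root receives the weight $\omega_\nu=\omega4^{\ell+t-h}\le\omega4^\ell$. Define
\begin{align*}
\Gamma&=-\sum_\nu\omega_\nu u_\nu e_\nu,\\
G(w)&=\Psi(w)+M\sum_{v\in Q}4^{\ell(v)}(1-w_v^2),\\
C_i&=\kappa\sum_{v\in A_i}4^{\ell(v)}\big(2+y^i_v-z_v(2y^i_v+1)\big).
\end{align*}
The bracket in $C_i$ is multilinear. It vanishes when $z_v=y_v^i=\pm1$, and equals $2$ or $6$ at the other two vertices of the square. In particular, $C_i\ge0$ on the cube.

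Let $w^r=z$. For $i<r$, let $w^i$ be obtained from $z$ by replacing $z_v$ with $y^i_v$ for all $v\in A_i$. The components are the quadratics
\begin{equation}\label{eq:components}
F_r=G(z)+\Gamma,\qquad F_i=G(w^i)+\Gamma+C_i+\tfrac12\,4^{b_i}\quad(i<r).
\end{equation}
Their roles are as follows.
\begin{itemize}
\item The component $F_r$ holds the state $z$ at a vertex and writes the proposals $y^i$.
\item If the $i$th proposal lowers $\Psi$, then $F_i$ lies below $F_r$.
\item The component $F_i$ holds this proposal fixed and copies it to $z$. After that, $F_r$ lies below $F_i$.
\end{itemize}

\begin{lemma}\label{lem:signs}
Fix $i\le r$ and a point of the cube. In each case below, the derivative of $F_i$ with respect to the stated variable, of level $\ell$, has sign $-t$ and modulus greater than $\tau4^\ell$.
\begin{enumerate}
\item The variable is an entry $w^i_v$ with $\abs{w^i_v}\ge1/4$, and $t=\sign w^i_v$.
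\item The variable is $z_v$, where $i<r$, $v\in A_i$ and $y^i_v$ is within $1/4$ of $\{-1,0,1\}$, and $t=\rd(y^i_v)$.
\item The variable is $u_\nu$ and is not an entry of $w^i$. Moreover, either $\nu$ is a leaf reading a variable $z_v$ within $1/4$ of $\{-1,0,1\}$, and $t=\rd(z_v)$; or $\nu$ is a gate whose children are within $1/4$ of Boolean values, and $t$ is the NAND of these values.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:psi}(ii), leaves that read $z_v$ have level at most $\ell(v)+1$. Hence
\begin{equation}\label{eq:back}
\abs{\partial\Gamma/\partial z_v}\le2n\omega4^{\ell(v)+1}=\tfrac14\kappa4^{\ell(v)}.
\end{equation}

In case (i), the terms $\Psi$, $\Gamma$ and, if present, $C_i$ together contribute at most $(W+1)4^\ell\le2W4^\ell$ in modulus. The remaining contribution is $-2M4^\ell w^i_v$, whose modulus is at least $4W4^\ell$.

In case (ii), the derivative is $-\kappa4^\ell(2y^i_v+1)+\partial\Gamma/\partial z_v$. Since $\abs{2y^i_v+1}\ge1/2$, by~\eqref{eq:back} it has sign $-t$ and modulus at least $\kappa4^\ell/4$.

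In case (iii), we have $\sign e_\nu=t$ and $\abs{e_\nu}\ge1/2$. The derivative is $-\omega_\nu e_\nu$, plus a term from the parent of $\nu$, if any, of modulus at most $\omega_\nu/4$. So it has sign $-t$ and modulus at least $\omega_\nu/4\ge\omega4^{\ell-h-1}$.
\end{proof}

A first consequence is that each component is easy by itself.

\begin{lemma}\label{lem:sweep}
For each $i$ there is an explicit ordering of the coordinates with the following property. Starting from any point of the cube, and setting each coordinate in turn to an endpoint with the smaller value of $F_i$, one never increases $F_i$ and ends at a strict local minimizer of $F_i$ on the cube.
\end{lemma}
\begin{proof}
Take first the entries of $w^i$, then the $z_v$ with $v\in A_i$ if $i<r$, and then the remaining nodes from the leaves upwards. The function $F_i$ is concave in each coordinate, so no step increases it. By Lemma~\ref{lem:signs}, once a coordinate has been set to $t$, its derivative has sign $-t$, whatever the values of the later coordinates. At the final vertex, every nonzero feasible direction therefore has a positive directional derivative.
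\end{proof}

The components also have many stationary points that encode no solution, including saddle points. The next lemma shows that another component is lower at each of them.

\begin{lemma}\label{lem:sound}
If $\xi$ and $i$ satisfy~\eqref{eq:crit}, then $i=r$ and $\rd(z)$ is fixed by $N_1,\dots,N_{r-1}$.
\end{lemma}
\begin{proof}
By $\tau$-stationarity, each variable covered by Lemma~\ref{lem:signs} is settled at the value $t$ given there. Let $c=\rd(w^i)$. By Lemma~\ref{lem:signs}(i), each entry $w^i_v$ is either settled at $c_v$ or satisfies $\abs{w^i_v}<1/4$. In the second case, we call it \emph{undecided}.

Case 1: $i<r$. By Lemma~\ref{lem:signs}(ii), $z_v$ is settled at $c_v$ for all $v\in A_i$. Pass from $w^i$ to $z$ one entry at a time. For a settled entry of level $\ell$, the step has length at most $\tau2^{-\ell}$, and $\abs{\partial_vG}\le3M4^\ell$. By~\eqref{eq:group}, $G$ rises by at most $3M\tau4^{b_i}$. For an undecided entry, the concave term of $G$ falls by at least $M4^\ell/2$, while $\Psi$ rises by at most $2W4^\ell$, so $G$ falls. Since $C_i\ge0$,
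\[
F_r-F_i\le\big(3nM\tau-\tfrac12\big)4^{b_i}\le-\tfrac38,
\]
which contradicts~\eqref{eq:crit}.

Case 2: $i=r$. By Lemma~\ref{lem:signs}(iii) and induction from the leaves, $y^k_v$ is settled at $N_k(c)_v$ for all $k<r$ and $v\in A_k$. For $k<r$, write
\begin{equation}\label{eq:diff}
F_k-F_r=\tfrac12\,4^{b_k}+M\sum_{v\in A_k}4^{\ell(v)}\big(z_v^2-(y^k_v)^2\big)+R_k,
\end{equation}
where $R_k=\Psi(w^k)-\Psi(z)+C_k$. Let $R_k^0$ be the value of $R_k$ when $z=c$ and $y^k_v=N_k(c)_v$ for $v\in A_k$. If $N_k(c)=c$, then $R_k^0=0$. Otherwise, Lemma~\ref{lem:psi}(iii) gives a level $j\ge b_k$ with
\begin{equation}\label{eq:gain}
R_k^0\le-4^j+6\kappa n4^j\le-\tfrac78\,4^{b_k}.
\end{equation}

By Lemma~\ref{lem:psi}(i), $R_k$ involves only levels up to $b_{k-1}$, and its derivative with respect to a variable of level $\ell$ is at most $3W4^\ell$ in modulus. Let $E=4^L$, where $L$ is the highest level of an undecided entry, and let $E=0$ if there is none. An undecided entry differs from $c_v$ by less than $5/4$. Using~\eqref{eq:group} for the settled variables, we obtain
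\[
R_k\le R_k^0+3nW\tau4^{b_k}+4nWE.
\]
Also, $4^{\ell(v)}(1-(y^k_v)^2)\le2\tau4^{b_k}$ for $v\in A_k$, again by~\eqref{eq:group}. Since $(2M+3W)n\tau\le1/8$, equation~\eqref{eq:diff} yields
\begin{equation}\label{eq:main}
F_k-F_r\le\tfrac58\,4^{b_k}+R_k^0+4nWE-M\sum_{v\in A_k}4^{\ell(v)}(1-z_v^2).
\end{equation}

Suppose that $E>0$, and choose $k$ with $L\in J_k$. Then $4^{b_k}\le E$, and the sum in~\eqref{eq:main} is at least $15E/16$. As $R_k^0\le0$ and $M=8nW$, we get $F_k-F_r\le(\frac58-\frac72nW)E<-1$, which contradicts~\eqref{eq:crit}. Hence $E=0$. If now $N_k(c)\ne c$ for some $k$, then~\eqref{eq:gain} and~\eqref{eq:main} give $F_k-F_r\le-1/4$, which contradicts~\eqref{eq:crit} once more.
\end{proof}

\subsection{The exponent of the tolerance}

We can now state our main result.

\begin{theorem}\label{thm:main}
Given $r\ge2$ and a local search instance of size $S$ and range $T$, one can construct, in time polynomial in $S$ and $r$, a quadratic instance with $r$ components and
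\[
\epsilon^{-1}\le T^{1/\gamma_r}S^{\mathcal{O}(1)},\qquad\gamma_r=2-2^{2-r},
\]
where the implied constant is absolute, such that:
\begin{enumerate}
\item rounding a block of coordinates of any $\epsilon$-weakly critical point gives a solution of the local search instance;
\item for every $i$ and $x\in\Omega$, one sweep through the coordinates, in an order supplied by the construction, uses $2n$ evaluations of $f_i$ and finds a strict local minimizer $x'$ of $f_i$ on $\Omega$ with $f_i(x')\le f_i(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem:scale} for~\eqref{eq:components}, with $K=2nM$. Consider a second derivative involving a variable of level $\ell$. If it is diagonal, it equals $0$ or $-2M4^\ell$. If it is mixed, its modulus is at most $(W+2\kappa+8\omega)4^\ell$, by Lemma~\ref{lem:psi}(i) and (ii). This applies to either of the two variables, and so gives the required bound. Moreover,
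\[
\abs{F_i}\le n(W+M+3\omega+6\kappa)4^{b-1}+\tfrac12\,4^b\le K4^b.
\]

Lemma~\ref{lem:scale} produces a normalized instance with rational data of polynomial length, and with $\epsilon^{-1}=2^bn^2K/\tau$. The numbers $n$, $W$ and $4^h$ are $S^{\mathcal{O}(1)}$, hence so are $K$ and $1/\tau$. The bound on $\epsilon^{-1}$ follows from~\eqref{eq:b}. Statement (i) follows from Lemmas~\ref{lem:scale}, \ref{lem:sound}, \ref{lem:psi}(iv) and~\ref{lem:shallow}, in this order. Statement (ii) is Lemma~\ref{lem:sweep}.
\end{proof}

The reverse reduction is the usual descent argument.

\begin{lemma}\label{lem:converse}
From a quadratic instance, one can construct in polynomial time a local search instance of range $\mathcal{O}(\epsilon^{-2})$ whose solutions encode $\epsilon$-strongly critical points.
\end{lemma}
\begin{proof}
Let the strings encode a grid in $\Omega$, fine enough that rounding to it changes each $f_i$ by at most $\epsilon^2/4$. Polynomially many bits suffice. Put $V(x)=\lfloor4(1+\fmin(x))/\epsilon^2\rfloor\in[0,8\epsilon^{-2}]$. If $x$ is $\epsilon$-strongly critical, let $\sigma(x)=x$. Otherwise, take the first $i$ with $f_i(x)=\fmin(x)$ and $\pi_i(x)>\epsilon$, and let $\sigma(x)$ be the rounding of $x^+=P_\Omega(x-\nabla f_i(x))$. Since $\norm{\nabla^2f_i}\le1$, we have $f_i(x^+)\le f_i(x)-\pi_i(x)^2/2$. Thus $\fmin(\sigma(x))\le\fmin(x)-\epsilon^2/4$, and $V(\sigma(x))<V(x)$. Both maps are computable in polynomial time, so their circuits can be constructed in polynomial time.
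\end{proof}

\begin{corollary}\label{cor:equiv}
For every $\alpha\ge0$, the following statements are equivalent.
\begin{enumerate}
\item Local search instances can be solved in time $T^\alpha S^{\mathcal{O}(1)}$.
\item For quadratic instances, with $r$ part of the input, an $\epsilon$-weakly critical point can be found in time $\epsilon^{-2\alpha}$ times a polynomial in the size.
\item The same holds for $\epsilon$-strongly critical points.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:converse} shows that (i) implies (iii), and (iii) clearly implies (ii). Assume (ii), let $T=2^m$, and apply Theorem~\ref{thm:main} with $r=2+\lceil\log_2m\rceil$. Then $\gamma_r\ge2-1/m$, so $1/\gamma_r\le\frac12+\frac1{2m}$ and $T^{1/\gamma_r}\le\sqrt{2T}$. Hence $\epsilon^{-2}\le T\,S^{\mathcal{O}(1)}$, and (i) follows.
\end{proof}

\begin{corollary}\label{cor:lower}
Suppose that Assumption~\ref{ass:ls} holds. Consider an algorithm that finds $\epsilon$-weakly critical points of quadratic instances in time $\epsilon^{-\beta}$ times a polynomial in the size.
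\begin{enumerate}
\item If it does so for a fixed number $r\ge2$ of components, then $\beta\ge2-2^{2-r}$.
\item If it does so whenever $r\le4+\log_2\log_2\epsilon^{-1}$, then $\beta\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), Theorem~\ref{thm:main} gives a local search algorithm with time $T^{\beta/\gamma_r}S^{\mathcal{O}(1)}$. The instances in the proof of Corollary~\ref{cor:equiv} have $\epsilon^{-1}\ge2^b\ge2^{m/2}$, so they satisfy the bound on $r$ in (ii). They give time $T^{\beta/2}S^{\mathcal{O}(1)}$.
\end{proof}

\begin{remark}
The reductions are deterministic. Both corollaries therefore hold for bounded-error randomized algorithms too, if Assumption~\ref{ass:ls} is read in that sense. They also remain true if the algorithm is given the local solvers of Theorem~\ref{thm:main}(ii), because the reduction can run these itself. If the exponent is ignored, the case $r=2$ gives PLS-completeness, whereas the case $r=1$ is CLS-complete~\cite{FGHS}.
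\end{remark}

\begin{remark}
More than two quadratics are used only because $\pi_i$ tolerates points that are slightly off their bounds. Suppose that $\pi_i(x)$ is replaced by the distance from $-\nabla f_i(x)$ to the normal cone of $\Omega$ at $x$. Then the variables covered by Lemma~\ref{lem:signs} lie exactly at their bounds, and all the errors estimated through~\eqref{eq:group} vanish. We may take $r=2$, $a=b_1=0$ and $b=\lceil m'/2\rceil$. For this stronger test, two quadratics already give $\epsilon^{-2}\le T\,S^{\mathcal{O}(1)}$.
\end{remark}

\section{Worst-case complexity with black-box components}\label{sec:black}

We now return to the black-box setting of~\cite{SS}. Here Lemma~\ref{lem:path} takes the place of Assumption~\ref{ass:ls}. Since the components need not be quadratic, we can make their gradients vanish at the relevant vertices, and two components suffice. The smooth extension of Boolean functions used below is of the kind employed in~\cite{BCCH}.

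\begin{theorem}\label{thm:black}
For every sufficiently small $\epsilon$, there is a family of normalized instances with two $C^\infty$ components, on a common box of dimension $n=\mathcal{O}(\log^2\epsilon^{-1})$, such that:
\begin{enumerate}
\item a single deterministic procedure, given $i$ and $x\in\Omega$, uses at most $n$ evaluations of $f_i$ and finds a strict local minimizer $x'$ of $f_i$ on $\Omega$ with $f_i(x')\le f_i(x)$;
\item a randomized algorithm that finds an $\epsilon$-weakly critical point of each instance, with probability at least $1/2$, needs $\epsilon^{-2}/(\log\epsilon^{-1})^{\mathcal{O}(1)}$ evaluations in the worst case, even if evaluations also return all derivatives.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Take $(\sigma,V)$ from Lemma~\ref{lem:path} with $T=4^b$, and define $\Phi$ by~\eqref{eq:phi} with $a=0$. Let $Q$ index the $6b^2$ bits of $s_0,\dots,s_{b-1}$, and let $n=2\abs{Q}$. Let $N$ perform the highest move $j$ that lowers $\Phi$ by at least $4^j$, and do nothing if there is none. The output $N_v$ depends only on levels $\ge\ell(v)-1$. By Lemma~\ref{lem:check}, the block $s_0$ of a fixed point of $N$ is a solution.

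Fix a smooth $\chi:\mathbb{R}\to[0,1]$ that vanishes near $-1/2$ and equals $1$ outside $Z=(-3/4,-1/4)$. The functions
\[
\tilde\varphi_j(z)=\varphi_j(\rd z)\prod_{\ell(u)\in\{j,j+1\}}\chi(z_u),\qquad
\tilde N_v(z)=N_v(\rd z)\prod_{\ell(u)\ge\ell(v)-1}\chi(z_u)
\]
are smooth, since each product vanishes near the jumps of the factor before it. With $\kappa=1/(64n)$, let
\[
R(z,y)=\sum_j\tilde\varphi_j(z)+\kappa\sum_v4^{\ell(v)}\big(y_v-\tilde N_v(z)\big)^2.
\]
Give $z_v$ and $y_v$ the level $\ell(v)$. A variable of level $\ell$ occurs only in $\tilde\varphi_{\ell-1}$, in $\tilde\varphi_\ell$, and in squares of level at most $\ell+1$. Hence there is $W=\mathcal{O}(b)$, with $W\ge20b$, such that all first and second derivatives of $R$ involving that variable are at most $W4^\ell$ in modulus on the cube. Moreover, $\partial R/\partial z_v=0$ when $z_v\notin Z$.

Put $U(t)=(1-t^2)^2$, $M=6W$ and $\tau=1/(32n^2M)$. The components are
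\[
F_1(z,y)=M\sum_v4^{\ell(v)}U(z_v)+R(z,y),\qquad F_2(z,y)=F_1(y,z).
\]
Lemma~\ref{lem:scale} applies with $K=9nM$ and gives a tolerance $\epsilon_b=2^{-b}/b^{\mathcal{O}(1)}$. Choose the largest $b$ with $\epsilon_b\ge\epsilon$. Then $n=\mathcal{O}(\log^2\epsilon^{-1})$ and $T\ge\epsilon^{-2}/(\log\epsilon^{-1})^{\mathcal{O}(1)}$. By symmetry, it suffices to consider $i=1$ in what follows.

\emph{Proof of} (i). Given $(z,y)$, let $c=\rd z$. Near $(c,N(c))$, the function $F_1$ equals $\Phi(c)$ plus nonnegative terms that vanish simultaneously only at that point. So it is a strict local minimizer. We have $\tilde\varphi_j(z)=\varphi_j(c)$ unless some $z_v$ of level $j$ or $j+1$ lies in $Z$. Such a variable, of level $\ell$, has $U(z_v)>1/6$, and thus
\[
M4^\ell U(z_v)\ge20b\,4^\ell\ge\varphi_{\ell-1}(c)+\varphi_\ell(c).
\]
It follows that $F_1(z,y)\ge\Phi(c)=F_1(c,N(c))$. Finally, changing $y_v$ from $0$ to $1$ at the point $(c,0)$ changes $F_1$ by $\kappa4^{\ell(v)}(1-2N_v(c))$. So $\abs{Q}+1\le n$ evaluations determine $N(c)$.

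\emph{Proof of} (ii). Let $(z,y)$ satisfy~\eqref{eq:crit} with $i=1$, and put $c=\rd z$ and $c'=N(c)$. We show that $c'=c$.

On $Z$ we have $\abs{U'}\ge15/16$, so $z_v\in Z$ would give $\abs{\partial F_1/\partial z_v}\ge4^{\ell(v)}$ at an unsettled coordinate. Hence no $z_v$ lies in $Z$, and $\partial F_1/\partial z_v=M4^{\ell(v)}U'(z_v)$. Since $\abs{U'(t)}$ is at least the distance from $t$ to $\{-1,0,1\}$, each $z_v$ is within $\tau2^{-\ell(v)}$ of that set. Also, $\partial F_1/\partial y_v=2\kappa4^{\ell(v)}(y_v-c'_v)$, so $\tau$-stationarity gives
\[
\abs{y_v-c'_v}\le\frac{\tau}{2\kappa}2^{-\ell(v)}=\frac{2^{-\ell(v)}}{nM}.
\]
Using $U(y_v)\le4(y_v-c'_v)^2$, we obtain
\begin{align*}
F_1&\ge\Phi(c)+M\sum_v4^{\ell(v)}U(z_v),\\
F_2&\le\Phi(c')+\frac4{nM}+\kappa\sum_v4^{\ell(v)}\big(z_v-N_v(c')\big)^2.
\end{align*}

Suppose that $c'\ne c$. Then they differ at a single level $j$, and $\Phi(c')\le\Phi(c)-4^j$. In the bound for $F_2$, the squares of level at most $j+1$ contribute at most $4\kappa n4^{j+1}=4^j/4$. For $\ell(v)\ge j+2$, the map $N_v$ does not read level $j$, so $N_v(c')=N_v(c)=c_v$. Such a square contributes at most $\kappa\tau^2$ if $z_v$ is settled. If $z_v$ is near zero, it contributes at most $4\kappa4^{\ell(v)}\le M4^{\ell(v)}U(z_v)$. Therefore
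\[
F_2-F_1\le-\tfrac34\,4^j+\frac4{nM}+\tau^2<-\tfrac12,
\]
which contradicts~\eqref{eq:crit}.

Thus, at an $\epsilon$-weakly critical point, the block $s_0$ of $\rd z$ or of $\rd y$ is a solution. The value and all derivatives of one component at any point are determined by $b+1$ queries, made at $s_0,\dots,s_{b-1}$ and $\sigma(s_0)$. By Lemma~\ref{lem:path}, more than $(T-3)/(b+1)$ evaluations are needed.
\end{proof}

\begin{remark}
A call to the procedure in (i) costs at most $n$ evaluations. Hence the bound in (ii) remains valid, with another power of the logarithm, if each such exact local solve is counted as a single evaluation.
\end{remark}

\section{Conclusions}\label{sec:concl}

We examined two ways of improving the $\mathcal{O}(\epsilon^{-2})$ bound of~\cite{SS} on a box. Being able to locally minimize each component with $\mathcal{O}(n)$ evaluations does not lower the exponent, already for two black-box components in dimension $\mathcal{O}(\log^2\epsilon^{-1})$. For explicit quadratic components, with $r$ part of the input, the exponent can be lowered exactly when general local search admits a polynomial speed-up. In that setting, weak and strong criticality have the same optimal exponent.

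The lower bounds for quadratics depend on Assumption~\ref{ass:ls}. An unconditional proof would separate P from NP, since the problem belongs to PLS. For a fixed number $r\ge2$ of quadratics and the measure $\pi_i$, we do not know where the optimal exponent lies between the conditional bound $2-2^{2-r}$ and $2$. Our argument gives no bound for a single quadratic.

\end{document}
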